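# All Asymptotic Relations Between Fractional Robustness and the Resilience of ARC-P in Regular Networks of Large Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\rho$ be the fractional robustness of a network. Let $c$, $m$ and $b$ be the critical fractions of crash, malicious and Byzantine neighbors for the consensus protocol ARC-P. LeBlanc, Zhang, Sundaram and Koutsoukos showed that $\rho/2\le b\le m\le c\le\rho$. We determine how far these bounds can be improved when the minimum in-degree tends to infinity and the out-degrees are subexponential in it. Up to a vanishing error, such networks satisfy $\rho\le1/2$, $b\le\rho/(1+\rho)$ and $c\le3b/2$, and time-invariant networks also satisfy $m=c$. No other relation holds in the limit. Every remaining possibility with $m=c$ is approached by regular undirected networks, and all the others by directed networks that alternate between two topologies. The restriction on out-degrees is needed. Without it, every rational choice allowed by the original bounds, with $m=c$ and $0<\rho<1/2$, is attained by digraphs of arbitrarily large minimum in-degree.

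## I. INTRODUCTION

Clock synchronization, formation control and sensor fusion all require agents to agree on a value. Local averaging achieves this cheaply, but one compromised agent can steer the outcome. The standard defense is to discard extreme values before averaging [2], [3]. Its continuous-time form is the Adversarial Robust Consensus Protocol (ARC-P) [4].

Whether enough information survives the discarding depends on the network. When each normal agent has at most $F$ adversarial neighbors, Zhang and Sundaram [5] showed that $(F+1)$-robustness is necessary and $(2F+1)$-robustness is sufficient. They also gave a $2F$-robust network in which consensus fails. Exact partition conditions for Byzantine agents in discrete time are due to Vaidya, Tseng and Liang [6] and to Tseng and Vaidya [7]. Those conditions range over all placements of the adversaries. They do not say how resilience compares with robustness, or how much stronger one kind of adversary is than another.

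LeBlanc, Zhang, Sundaram and Koutsoukos [1] bound the *fraction* $f$ of adversarial neighbors, using the fractional robustness of [8]. They prove that $f$-fraction robustness is necessary against crash adversaries and that $p$-fraction robustness with $p>2f$ is sufficient against Byzantine ones. They leave the gap open. Let $\rho$ be the largest $p$ for which the network is $p$-fraction robust, and let $c,m,b$ be the critical fractions for crash, malicious and Byzantine adversaries. Their result then reads
$$\rho/2\le b\le m\le c\le\rho. \tag{1}$$

In this paper, we find the exact set of limiting values of $(\rho,c,m,b)$ for networks whose minimum in-degree grows and whose out-degrees are subexponential in it. Besides (1), the familiar bound $\rho\le1/2$, and the equality $m=c$ for time-invariant networks, there are exactly two constraints:
$$b\le\frac{\rho}{1+\rho},\qquad c\le\frac32\,b. \tag{2}$$
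The first raises the robustness necessary against Byzantine agents from $f$ to $f/(1-f)$. The second says that tolerating a fraction $f$ of crashes implies tolerating nearly $2f/3$ of Byzantine agents. The main contribution is a family of examples showing that this list is complete, both for regular undirected networks and for periodically switching digraphs. We also construct time-invariant networks with exponentially large out-degrees for which (1) cannot be improved beyond $m=c$ in the range $\rho<1/2$.

## II. SYSTEM MODEL AND PROBLEM FORMULATION

A *network* consists of digraphs $\mathcal D_1,\dots,\mathcal D_q$, called *modes*, on a common set $\mathcal V$ of $n$ nodes. There are no loops, and every node has an in-neighbor in every mode. The switching signal visits the modes cyclically and spends time $\tau>0$ in each. The network is *time-invariant* if $q=1$.

In a given mode, node $i$ has in-neighborhood $\mathcal N_i^{\rm in}$ and in-degree $d_i$. For $U\subseteq\mathcal V$ we write
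$$\nu_i(U)=|\mathcal N_i^{\rm in}\cap U|/d_i,$$
suppressing the mode. Let $\delta$ be the least in-degree in any mode. Let $\Delta$ be the largest out-degree of a node, summed over the modes, so that $\Delta\ge\delta$. Put
$$\varepsilon=\sqrt{\ln(5\Delta)/\delta}.$$
A sequence of networks is *hub-free* if $\varepsilon\to0$. For bounded $q$, this covers regular networks of growing degree and all networks with $\delta/\ln n\to\infty$.

### A. Adversary Model

We use the models of [1]. The nodes are divided into normal agents and a set $\mathcal A$ of omniscient adversaries. Agent $j$ conveys the value $x_{(j,i)}(t)$ to agent $i$. For normal $j$, this is its state $x_j(t)\in\mathbb R$.

- A *Byzantine* agent conveys arbitrary continuous functions of time.
- A *malicious* agent conveys one arbitrary continuous function to everyone.
- A *crash* agent behaves normally until a finite time of its choice and holds its state thereafter.

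Under the *$f$-fraction local model*, $\nu_i(\mathcal A)\le f$ for every normal $i$ in every mode.

### B. Resilient Asymptotic Consensus

Let $I(t)$ be the smallest interval containing the normal states at time $t$. *Continuous-time resilient asymptotic consensus* (CTRAC) means that the normal states stay in $I(0)$ and converge to a common limit. This must hold for every admissible set and behavior of the adversaries, and for all initial values, including those of crash agents.

## III. RESILIENT CONSENSUS ALGORITHM

ARC-P with parameter $f\in[0,1/2]$ uses $F_i=\lfloor fd_i\rfloor$. Among the received values strictly above $x_i(t)$, agent $i$ discards the $F_i$ largest, or all of them if there are fewer. It treats the values strictly below $x_i(t)$ symmetrically. It then applies
$$\dot x_i(t)=\sum_{j\text{ kept}}w_{(j,i)}(t)\big(x_{(j,i)}(t)-x_i(t)\big), \tag{3}$$
with piecewise continuous weights in $[\alpha,\beta]$, where $\alpha>0$. As in [1], solutions are taken in the sense of Carathéodory and are assumed to exist. For equal weights this is automatic, because the right-hand side is Lipschitz in the values.

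Values outside $I(t)$ come from at most $F_i$ adversaries, so they are discarded. Hence every kept value lies in $I(t)$, and $I(t)$ can only shrink [1, Lemma 1].

## IV. FRACTIONAL ROBUSTNESS AND STANDOFFS

A digraph is *$p$-fraction robust* if, of any two disjoint nonempty sets of nodes, at least one set $S$ contains a node $i$ with $\nu_i(\mathcal V\setminus S)\ge p$. To compare this property with the three adversary models, we use a fractional version of the partition conditions of [6], [7].

**Definition 1 (Standoff).** A *standoff of level $f$* consists of pairwise disjoint sets $S_1,S_2,A$, with $S_1,S_2$ nonempty, and a decomposition $A=A_1\cup A_2$ for each mode. Writing $O_s=\mathcal V\setminus(S_s\cup A_s)$, we require in every mode that

- **(S1)** $\nu_i(A)\le f$ for all $i\notin A$;
- **(S2)** $\nu_i(O_s)\le f$ for all $i\in S_s$ and $s=1,2$.

The standoff is *consistent* if $A_1\cap A_2=\emptyset$ in every mode. It is *frozen* if it is consistent and $A_1,A_2$ do not depend on the mode. It is *unaided* if $A=\emptyset$.

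Here $S_1$ and $S_2$ are two camps that never agree, and $A_s$ is the set of adversaries supporting camp $s$.

**Definition 2 (Thresholds).** The numbers $b,m,c,\rho$ are the least levels of an arbitrary, a consistent, a frozen and an unaided standoff, respectively.

A time-invariant network has $m=c$, and it is $p$-fraction robust exactly when $p\le\rho$. For $q>1$, the number $\rho$ measures the joint robustness of the modes.

We will use two observations repeatedly. First, (S1) and (S2) give
$$\nu_i(S_s)\ge1-2f\qquad(i\in S_s). \tag{4}$$
Thus $\rho\le2b$, and (1) holds for every $q$. Second,
$$O_1\cup O_2\cup A=\mathcal V,\quad\text{and}\quad O_1\cup O_2=\mathcal V\ \text{ if the standoff is consistent}. \tag{5}$$
For example, consider a large complete graph. Partitions into two or three nearly equal parts, together with (5), give $\rho,c,m\to1/2$ and $b\to1/3$.

## V. RESILIENT CONSENSUS ANALYSIS

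We first verify that the thresholds govern the dynamics.

**Lemma 1.** *Let $f\in[0,1/2]$. ARC-P with parameter $f$ achieves CTRAC under the $f$-fraction local Byzantine, malicious or crash model if and only if $f<b$, $f<m$ or $f<c$, respectively.*

*Proof.* Suppose that a standoff of level $f$ and of the relevant kind exists. Take $\mathcal A=A$, which is admissible by (S1). Start $S_1$ at $0$ and all other normal agents at $1$.

Byzantine agents convey $0$ to $S_1$ and $1$ to everyone else. Crash agents start at $0$ on $A_1$ and at $1$ on $A_2$, and crash immediately. Put
$$u(t)=\max\{0,\ \max_{i\in S_1}x_i(t)\}.$$
If $i\in S_1$ attains this maximum, only nodes of $O_1$ can convey larger values to it. By (S2) all such values are discarded, so $\dot x_i\le0$. Hence $\dot u\le0$ almost everywhere, and $S_1$ stays at $0$. Likewise $S_2$ stays at $1$.

Malicious agents broadcast $0$ on the current $A_1$ and $1$ on the current $A_2$. After the $\ell$-th switch they move linearly to their new values in time $\eta2^{-\ell}$, where $0<\eta<\min\{\tau,1/(2\beta n)\}$. We have $\dot u\le\beta n$ during these transitions and $\dot u\le0$ otherwise. Thus $u\le\beta n\eta<1/2$. Likewise the states in $S_2$ remain at least $1-\beta n\eta$. Agreement fails in all three cases.

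Conversely, suppose that agreement fails. After an affine change of scale, $I(t)$ shrinks to $[0,1]$. The normal trajectories are bounded and uniformly Lipschitz. By the Arzelà–Ascoli theorem, there are multiples $t_\ell\to\infty$ of $q\tau$ such that $x_i(t_\ell+\cdot)\to y_i$ locally uniformly on $[0,\infty)$ for each normal $i$. At all times $\min_iy_i=0$ and $\max_iy_i=1$.

For $t\ge t_\ell$ we have $\dot x_i\ge-\beta n\,(x_i-\min I(t_\ell))$. Therefore $e^{\beta nt}y_i(t)$ is nondecreasing. The nonempty set $\{i:y_i(t)=0\}$ can thus only shrink, and it eventually equals a fixed set $S_1$. Similarly, $\{i:y_i(t)=1\}$ eventually equals a fixed nonempty set $S_2$.

Let $J$ be a closed interval covering one full period after both sets have settled. Choose $\gamma\in(0,1/2)$ such that, on $J$, we have $y_j\ge2\gamma$ for normal $j\notin S_1$ and $y_j\le1-2\gamma$ for normal $j\notin S_2$.

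Fix $i\in S_1$ and let $\ell\to\infty$. On $t_\ell+J$, each term of (3) is at least $-o(1)$, while the integral of $\dot x_i$ is $o(1)$. So $\dot x_i\ge\alpha\gamma/2$ only on a set of measure $o(1)$. For large $\ell$, keeping a value of at least $\gamma$ forces this inequality. The same reasoning applies to $S_2$. Hence, for large $\ell$, every mode is active at some time in $t_\ell+J$ when no agent of $S_1$ keeps a value $\ge\gamma$ and no agent of $S_2$ keeps a value $\le1-\gamma$.

At such a time, each $i\in S_1$ has $x_i<\gamma$, so it receives at most $F_i$ values $\ge\gamma$. These include the values of all its normal in-neighbors outside $S_1$. The symmetric statement holds for $S_2$. Taking $A_1=A_2=\mathcal A$ gives a standoff of level $f$.

For malicious or crash agents, let $A_1$ consist of those broadcasting less than $1/2$ at the chosen time, and let $A_2$ be the rest. This standoff is consistent. For crash agents and large $\ell$ it is frozen, since their values are eventually constant. ∎

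### A. Necessary Conditions

The proof of the necessary condition in [1] uses no misbehavior. We improve it by placing adversaries at random.

We need Hoeffding's inequality [9]. A sum of $k$ variables in $[0,1]$, independent or sampled without replacement, deviates from its mean by more than $t$ with probability at most $2e^{-2t^2/k}$.

We also need the following case of the Lovász local lemma [10, Ch. 5]. Suppose that each event $E$ of a finite family is mutually independent of all but at most $D_E$ others, and that $\Pr(E)\le z(1-z)^{D_E}$ for a fixed $z\in(0,1)$. Then with positive probability none of the events occurs.

**Lemma 2.** *Let $\theta\in[0,1]$, and let two sets $U_i,U_i'\subseteq\mathcal V$ be given for each node $i$. There is $Z\subseteq\mathcal V$ such that, in every mode,*
$$|\nu_i(U\cap Z)-\theta\,\nu_i(U)|\le\varepsilon\qquad\text{for all }i\text{ and }U\in\{U_i,U_i'\}.$$

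*Proof.* Put each node in $Z$ independently with probability $\theta$. Fix a node $i$ and a mode, and let $r=d_i/\delta\ge1$. The requirement fails there with probability at most
$$4e^{-2\varepsilon^2d_i}=4(25\Delta^2)^{-r}.$$
This event shares variables with at most $d_i\Delta$ others. For $z=1/(2\Delta^2)$,
$$z(1-z)^{d_i\Delta}\ge ze^{-d_i/\Delta}\ge\frac{e^{-r}}{2\Delta^2}\ge4(25\Delta^2)^{-r},$$
since $25/e>8$. The local lemma applies. ∎

**Theorem 1.** *Every network with $\varepsilon\le1/10$ satisfies*
$$\rho\le\frac12+\varepsilon,\qquad b\le\frac{\rho}{1+\rho}+\varepsilon,\qquad c\le\frac32\,b+\varepsilon.$$

*Proof.* The first bound is the usual random splitting argument (compare [11]). Apply Lemma 2 with $\theta=1/2$ and $U_i=\mathcal V$. Then $Z$ and its complement are nonempty and form an unaided standoff of level $1/2+\varepsilon$.

For the second bound, take an unaided standoff $S_1,S_2$ of level $\rho$, and let $\theta=\rho/(1+\rho)\le3/8$. Apply Lemma 2 with $U_i=\mathcal V$, and with $U_i'=\mathcal V\setminus S_s$ for $i\in S_s$. Then $\nu_i(Z)\le\theta+\varepsilon$ for every $i$. For $i\in S_s$,
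$$\nu_i\big(\mathcal V\setminus(S_s\cup Z)\big)\le(1-\theta)\rho+\varepsilon=\theta+\varepsilon.$$
Since $2(\theta+\varepsilon)<1$, both sets $S_s\setminus Z$ are nonempty. With $A_1=A_2=Z$, they form a standoff of level $\theta+\varepsilon$.

For the third bound, take a standoff of level $b$ and apply Lemma 2 with $\theta=1/2$ and $U_i=A$. Redefine $A_1=A\cap Z$ and $A_2=A\setminus Z$ in all modes. For $i\in S_s$,
$$\nu_i(O_s)=\nu_i\big(\mathcal V\setminus(S_s\cup A)\big)+\nu_i(A_{3-s})\le b+b/2+\varepsilon.$$
This standoff is frozen. ∎

**Corollary 1.** *If $\varepsilon\le1/10$ and ARC-P with parameter $f$ achieves CTRAC under the $f$-fraction local Byzantine model, then*
$$\rho>\frac f{1-f}-4\varepsilon.$$

*Proof.* Lemma 1 and Theorem 1 give $\rho/(1+\rho)>f-\varepsilon$. Apply the increasing function $x/(1-x)$, whose derivative is at most $4$ for $x\le1/2$. ∎

*Remark 1.* The Byzantine attack in Lemma 1 uses only one property of ARC-P: an agent does not move up (down) when at most $F_i$ received values lie above (below) its own. Corollary 1 therefore holds for every protocol with this property.

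### B. Regular Networks

Define
$$\mathcal R=\Big\{(\rho,c,b):\ 0\le\frac\rho2\le b\le c\le\rho\le\frac12,\quad b\le\frac\rho{1+\rho},\quad c\le\frac32\,b\Big\}.$$

**Theorem 2.** *The set of limits of $(\rho,c,b)$ along hub-free sequences of time-invariant networks is exactly $\mathcal R$. Every point of $\mathcal R$ is a limit along regular undirected networks whose degree tends to infinity.*

We design the examples as block models and then pass to quasi-random graphs, a standard step in the theory of graph limits [12].

A *template* consists of a finite set $T$ of *types* and one stochastic matrix $P$ on $T$ for each mode. We regard it as a network on $T\times[0,1)$ in which a node $i$ of type $a$ has
$$\nu_i(U)=\sum_{a'}P_{aa'}|U_{a'}|.$$
Here $|U_{a'}|$ is the length of the part of $U$ of type $a'$. We admit only sets whose parts are finite unions of intervals $[u,v)$, so nonempty sets have positive length. Standoffs are defined as before, and the thresholds are the infima of their levels.

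Changing every row by at most $\eta$ in the $\ell^1$ norm changes each threshold by at most $\eta$. In particular, the thresholds are continuous in the matrices. We call $P$ *reversible* if it is obtained by normalizing the rows of a symmetric nonnegative matrix $Q$.

**Lemma 3.** *The thresholds of a template with $\rho\le1/2$ are the limits of the thresholds of a hub-free sequence of networks with the same number of modes. If the template has one mode and its matrix is a limit of reversible matrices, the networks can be taken regular and undirected.*

*Proof.* Consider first a template with rational entries. In the reversible case, assume that $Q$ has positive integer entries and put $n_a=\sum_{a'}Q_{aa'}$. In the general case put $n_a=1$. Let $N$ tend to infinity through even integers for which the sizes below are integral.

Let $V_a$ consist of $n_a$ copies of $\mathbb Z_N$. For each mode and each pair $(a,a')$, choose a uniformly random set
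$$H_{aa'}\subseteq\{1,\dots,N/2-1\},\qquad |H_{aa'}|=\frac{P_{aa'}N}{4n_{a'}}.$$
A node $y\in V_{a'}$ is an in-neighbor of $x\in V_a$ if $x-y\in H_{aa'}\cup(-H_{aa'})$ modulo $N$. Each node of $V_a$ then has exactly $P_{aa'}N/2$ in-neighbors in $V_{a'}$. So all in-degrees equal $N/2$, and $\Delta=O(N)$. In the reversible case $|H_{aa'}|=|H_{a'a}|$, and we take $H_{aa'}=H_{a'a}$. This makes the network undirected and regular.

The adjacency matrix between two copies of $\mathbb Z_N$ is a symmetric circulant. Its eigenvalues on the vectors orthogonal to the constants are $2\sum_{h\in H_{aa'}}\cos(2\pi jh/N)$ for $j\ne0$. Each has mean $O(1)$. By Hoeffding's inequality, we may fix the sets so that all these eigenvalues are $O(\sqrt{N\ln N})$. It follows that, uniformly in $U$,
$$\sum_a\sum_{i\in V_a}\Big(\nu_i(U)-\sum_{a'}P_{aa'}\frac{|U\cap V_{a'}|}{|V_{a'}|}\Big)^2=o(N). \tag{6}$$

Let $\kappa$ be any one of the four thresholds of the template, and let $\kappa_N$ be the corresponding threshold of the network. We claim that
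$$\min\{\kappa,1/2\}\le\liminf\kappa_N\le\limsup\kappa_N\le\kappa. \tag{7}$$

For the upper bound, take a standoff of level $f$ in the template. Give each node of $V_a$ the memberships of an independent uniform point of type $a$. By Hoeffding's inequality and a union bound, the result is, with probability tending to one, a standoff of the same kind and of level $f+o(1)$.

For the lower bound, suppose that infinitely many of the networks have a standoff of a given kind and of level $f<1/2$. Pass to a subsequence along which the proportion of each membership pattern in each $V_a$ converges. Choose sets in the template with the limiting proportions. By (4) we have $|S_s|\ge(1-2f)N/2$, so the limiting sets $S_s$ are nonempty.

A pattern that occurs in type $a$ in the limit is carried by $\Omega(N)$ nodes of $V_a$. By (6), at one of these nodes the values $\nu_i(A)$, $\nu_i(O_1)$ and $\nu_i(O_2)$ are within $o(1)$ of their template values in all modes. Hence (S1) and (S2) pass to the limit. This proves (7).

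An arbitrary template is a limit of rational ones, and a reversible matrix is a limit of those with positive integral $Q$. Since $\rho\le1/2$ bounds all four thresholds, the lemma follows from (7), continuity and a diagonal choice. ∎

*Proof of Theorem 2.* By (1) and Theorem 1, every limit lies in $\mathcal R$. Conversely, fix $(\rho_0,c_0,b_0)\in\mathcal R$. If $\rho_0=0$, take two disjoint cliques of equal size. Otherwise we construct a template for Lemma 3 in two steps.

*Step 1: a template with $\rho=\rho_0$, $b=b_0$ and $c=\min\{\rho_0,3b_0/2\}$.* We use four types and
$$P=(1-\omega)\,\mathrm{Id}+\omega\mathbf 1\pi^{\mathsf T},$$
where $0<\omega\le1$ and $\pi$ is a probability vector. Write $\pi(U)=\sum_a\pi_a|U_a|$. Every node has $\nu_i(U)\ge\omega\pi(U)$. In a standoff of level $f$, each of $O_1,O_2,A$ therefore has $\pi$-measure at most $f/\omega$. By (5),
$$b\ge\omega/3,\qquad c\ge\omega/2. \tag{8}$$

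*Case 1: $3b_0/2\le\rho_0$.* Take
$$\omega=3b_0,\qquad\xi=\frac{\rho_0}\omega-\frac13\in\Big[\frac16,\frac13\Big],\qquad\pi=\Big(\frac13,\frac13,\xi,\frac13-\xi\Big).$$
Let $S_1$ and $S_2$ be types 1 and 2, and let $A$ consist of types 3 and 4. With $A_1=A_2=A$, the level is $\omega/3$. With $A$ split into two parts of $\pi$-measure $1/6$, the level is $\omega/2$. So (8) gives $b=b_0$ and $c=3b_0/2$.

The sets of types $\{1,3\}$ and $\{2,4\}$ form an unaided standoff of level $\omega(1/3+\xi)=\rho_0$. In any unaided standoff of level below $1/2$, no type meets both camps, because nodes of one type have the same $\nu_i$. One camp then lies in a union of types of $\pi$-measure at most $1/2$. Every such union has measure at most $2/3-\xi$, so the level is at least $\omega(1/3+\xi)$. Thus $\rho=\rho_0$.

*Case 2: $\rho_0<3b_0/2$.* Take
$$\omega=2\rho_0,\qquad\pi=\Big(\frac12-\xi,\frac12-\xi,\xi,\xi\Big),\qquad0\le\xi\le\frac16.$$
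The partition $\{1,3\},\{2,4\}$ and (8) give $\rho=c=\rho_0$ for every $\xi$. At $\xi=1/6$, the first standoff of Case 1 gives $b\le2\rho_0/3<b_0$. We show that $b\ge\rho_0/(1+\rho_0)\ge b_0$ at $\xi=0$. By continuity, some $\xi$ then gives $b=b_0$.

Suppose that at $\xi=0$ there is a standoff of level $f<\rho_0/(1+\rho_0)\le1/3$. Types 3 and 4 put total weight $2\rho_0>2f$ on types 1 and 2. By (4), each camp therefore meets type 1 or type 2. No type meets both camps, since (5) would then give $1\le3f$. We may thus assume that $S_1$ meets type 1 and misses type 2, while $S_2$ meets type 2 and misses type 1.

Let $a_1,a_2$ be the lengths of $A$ in these two types. Their rows are $(1-\rho_0,\rho_0,0,0)$ and $(\rho_0,1-\rho_0,0,0)$. Condition (S2) gives
$$\rho_0(1-a_2)\le f,\qquad\rho_0(1-a_1)\le f.$$
Adding (S1) for the two types gives $a_1+a_2\le2f$. Hence $\rho_0(1-f)\le f$, a contradiction.

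*Step 2: lowering $c$ to $c_0$.* We attach a group that only listens, in the spirit of [5, Proposition 2]. Call types 1–4 the *core* and keep their rows. Add a type 5 with all its weight on type 1. Add a type 6 with weight $2c_0$ on type 5 and weight $1-2c_0$ on itself.

The new matrix is a limit of reversible matrices. If $\pi$ is positive, use $Q_{aa'}=\pi_aP_{aa'}$ on the core, set
$$Q_{15}=Q_{51}=\eta,\qquad Q_{56}=Q_{65}=2c_0\eta^2,\qquad Q_{66}=(1-2c_0)\eta^2,$$
set the remaining entries to zero, and let $\eta\to0$. A further limit handles zero entries of $\pi$.

Every standoff of the core extends with the same level and kind. If it is unaided, leave the new types unassigned. Otherwise put them in $A_1$. There is also a new frozen standoff of level $c_0$: let $S_1$ be type 6, $S_2$ the core, $A_1$ half of type 5, and $A_2$ empty.

Conversely, take any standoff of level $f<1/2$. If both camps meet the core, it restricts to a standoff of the core of the same kind. Suppose instead that $S_s$ misses the core. By (4) it also misses type 5, so its nodes have $\nu_i(S_s)\le1-2c_0$. Then $f\ge c_0\ge b_0$ by (4). If the standoff is unaided, then $f\ge2c_0\ge\rho_0$.

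Since $c_0\le\min\{\rho_0,3b_0/2\}$, the thresholds are exactly $(\rho_0,c_0,b_0)$. Lemma 3 completes the proof. ∎

*Remark 2.* The points $(p,p,p/(1+p))$ with $p\le1/2$ lie in $\mathcal R$. So in regular networks of large degree, the necessary robustness is asymptotically exactly $f$ against crash or malicious agents, for $f<1/2$. Against Byzantine agents it is exactly $f/(1-f)$, for $f<1/3$. The points $(2f,f,f)$ with $f\le1/4$ also lie in $\mathcal R$. In that range the sufficient level $2f$ cannot be lowered, even against crash agents.

### C. Time-Varying Networks

Under switching, a malicious agent can change camps with the mode, which a crashed agent cannot do. The next result determines the size of this advantage.

**Theorem 3.** *The set of limits of $(\rho,c,m,b)$ along hub-free sequences of periodically switching directed networks is exactly*
$$\{(\rho,c,m,b):\ (\rho,c,b)\in\mathcal R,\ \ b\le m\le c\}.$$
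*Two modes suffice to approach every such point.*

*Proof.* Every limit lies in this set by (1) and Theorem 1. Fix a point $(\rho_0,c_0,m_0,b_0)$ of the set. If $b_0=c_0$, use Theorem 2 with two identical modes. Otherwise we may assume $m_0>b_0$, because the set of limits is closed.

Let $P$ be the template constructed above for $(\rho_0,c_0,b_0)$. Fix a standoff of $P$ of level $m_0$ with $A_1=A_2=A$. Cutting a type into finitely many intervals, and treating each as a type, does not change the network described by the template. So we may assume that no type meets both camps. Put $\chi_a=1$ if type $a$ meets $S_1$, and $\chi_a=-1$ otherwise.

Take two copies of every type, indexed by $y=\pm1$. For $\lambda\in[0,1]$, define two modes $\sigma=\pm1$ by
$$P^{\sigma}_{(a,y),(a',y')}=P_{aa'}\,\frac{1+\lambda\sigma\chi_ay'}2.$$

The thresholds $\rho,c,b$ of this template equal those of $P$ for every $\lambda$. In one direction, a standoff of $P$ can be repeated on both copies. In the other direction, these three thresholds involve only decompositions that do not depend on the mode, since for $b$ we may take $A_1=A_2=A$. We can therefore average (S1) and (S2) over the two modes. The averaged matrix is $P$ with every type cut in half.

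The threshold $m$ is continuous in $\lambda$. At $\lambda=0$ the modes coincide, so $m=c_0\ge m_0$. At $\lambda=1$, repeat the fixed sets $S_1,S_2,A$ on both copies. In mode $\sigma$, camp $S_1$ hears only copy $\sigma$, and camp $S_2$ hears only copy $-\sigma$. Let $A_1$ and $A_2$ be the parts of $A$ in these respective copies. This standoff is consistent and has level $m_0$, so $m\le m_0$.

Some $\lambda$ therefore gives $m=m_0$, and Lemma 3 applies. ∎

### D. Networks with Hubs

Finally, we show that both inequalities in (2) depend on the bound on out-degrees.

**Theorem 4.** *Let $\rho_0,c_0,b_0$ be rational numbers with $0<\rho_0/2\le b_0\le c_0\le\rho_0<1/2$.*

*(a) There are time-invariant digraphs with $\delta$ arbitrarily large and $(\rho,c,b)=(\rho_0,c_0,b_0)$.*

*(b) If $c_0<1/4$, they can be taken undirected, with*
$$\ln\Delta\le\Big(\frac{c_0\ln4}{1-2\rho_0}+o(1)\Big)\delta.$$

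For any $\eta>0$, apply part (b) to $(t,t,t)$ and $(t,t,t/2)$ with a small rational $t$. This shows that each inequality in (2) fails in networks with $\Delta\le e^{\eta\delta}$ and $\delta\to\infty$. The requirement $\ln\Delta=o(\delta)$ is therefore sharp.

The construction defeats random placement by giving every half of a set its own listeners. Thomassen [13] used this device to defeat two-colorings of digraphs. We also arrange the listeners in rings, so that a camp cannot abandon the few whose neighborhoods are unfavorable.

*Proof.* Choose a large even $N$ for which
$$k_1=b_0N,\qquad k_2=(c_0-b_0)N,\qquad k_3=(\rho_0-c_0)N$$
are integers. Put $k=k_1+k_2+k_3=\rho_0N$, $h=N/2$ and $g=h-k>0$. Note that $k_1\ge1$ and $k_2+k_3\le k_1$.

Let $X$ be the disjoint union of sets $Y,Z,W_1,W_2$ of sizes $2k_1,2k_2,k_3,k_3$. Let $\mathcal H_s$ be the family of all sets consisting of half of $Y$, half of $Z$ and all of $W_s$.

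The node set will be a disjoint union $X\cup V_1\cup V_2$. We say that $i\in V_s$ *reads* $e\subseteq X$ if $d_i=N$ and $e$ is the set of its in-neighbors outside $V_s$. We will ensure two properties.

- **(R1)** There are no edges within $X$. Every node of $V_s$ with an in-neighbor outside $V_s$ reads a member of $\mathcal H_s$ or a singleton.
- **(R2)** Consider a standoff of level below $c_0$, or an unaided one of level below $\rho_0$. Both camps miss $X$. After possibly exchanging the indices of the standoff, every $e\in\mathcal H_s$ is read by a node of $S_s$, for $s=1,2$.

*These properties determine the thresholds.* For the upper bounds, take $S_s=V_s$ and use (R1). The choice $A=\emptyset$ has level $\rho_0$. The consistent choice $A_s=W_s$ has level $c_0$. The choice $A_1=A_2=X\setminus Y$ has level $b_0$.

For the lower bounds, use (R2). In an unaided standoff of level below $\rho_0$, some node of $S_1$ would have $k$ of its $N$ in-neighbors outside $S_1$. This is impossible.

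In a standoff of level below $b_0$, some half of $Y$ lies entirely inside $A$ or entirely outside $A$. A node of $S_1$ reads a set containing this half, and it violates (S1) or (S2).

Now consider a consistent standoff of level below $c_0$. If $A$ contains half of $Y$ and half of $Z$, some node of $S_1$ violates (S1). Otherwise half of one of these two sets avoids $A$. Since $A_1\cap A_2=\emptyset$, half of the other set avoids $A_s$ for some $s$. A node of $S_s$ then has $k_1+k_2=c_0N$ in-neighbors in $O_s$, violating (S2).

*Construction for (b).* For side $s$, list every member of $\mathcal H_s$ once, and list every singleton of $W_{3-s}$ exactly $|\mathcal H_s|$ times. Each node of $X$ then lies in the same positive number of entries of the two lists.

For each entry $e$, form a string of blocks of new nodes, with sizes
$$h,\quad h-|e|,\quad h-|e|+1,\quad\dots,\quad h.$$
Concatenate the strings of side $s$ into a ring $V_s$, and join consecutive blocks completely. Join the first block of each string completely to its entry $e$. The nodes of this block have degree $N$ and read $e$, so (R1) holds.

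Each node of $X$ has half of its neighbors in each ring. Each ring node has at least a fraction $\theta=g/(2g+2)$ of its neighbors in the preceding block. Since $c_0<1/4$, we may take $N$ so large that $\theta\ge2c_0\ge\rho_0$.

In a standoff as in (R2), every $i\in S_s$ has $\nu_i(S_s)>1-\theta>1/2$, by (4) or (S2). As $X$ has no internal edges, $S_s$ meets a ring. Whenever it meets a block it meets the preceding one, so it meets every block of that ring. No block meets both camps, because its nodes have identical neighborhoods. The camps therefore occupy different rings. A node of $X$ then has $\nu_i(S_s)\le1/2$, so it belongs to neither camp. This proves (R2).

Finally, $\delta\ge2g=(1-2\rho_0)N$. Since $|\mathcal H_s|\le4^{c_0N}$, we have $\Delta\le n=O(N^34^{c_0N})$. This gives the stated bound.

*Construction for (a).* All blocks now have $N$ nodes, and the nodes of a block share their in-neighbors. Side $s$ contains a ring with one block for each $e\in\mathcal H_s$, one *plain* block and one *gate* block. Let $U_1,\dots,U_L$ list all $g$-element subsets of this ring. Side $s$ also contains *alarm* blocks $T_1,\dots,T_L$. The in-neighbors are as follows.

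| Nodes | In-neighbors |
|---|---|
| block of $e$ | $e$, and $N-k$ nodes of the preceding block |
| plain block | the whole preceding block |
| gate block | $h$ nodes of the preceding block, and $h$ nodes of $T_L$ |
| $T_1$ | $U_1$ |
| $T_j$ with $j>1$ | $U_j$, and $g$ nodes of $T_{j-1}$ |
| $X$ | the plain blocks of both rings |

Then (R1) holds, and $\delta=g$ grows with $N$. To prove (R2), take any standoff of level below $k/N<1/2$. By (4), each node of $S_s$ has an in-neighbor in $S_s$, so $S_s$ contains a directed cycle. Deleting the rings leaves an acyclic digraph. Hence $S_s$ meets a ring.

This ring contains fewer than $g$ nodes of $A$. Otherwise $U_j\subseteq A$ for some $j$. By (S1), a node with at least half of its in-neighbors in $A$ is itself in $A$. So $A$ would contain $T_j,\dots,T_L$, then the gate block, and then the whole ring. This is impossible, because the ring meets $S_s$.

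A node of $S_s$ in this ring thus has more than $h-g=k$ in-neighbors that lie in the preceding block and outside $A$. By (S2), one of them is in $S_s$. Hence $S_s$ meets every block of the ring.

If both camps met the same ring, both would meet its plain block. Applying (5) to the in-neighbors of that block would give $N<2k+g$, which is false. So the camps occupy different rings, and each ring contains fewer than $g$ nodes of $A$.

For either $s$, a node of $X$ now has more than $N-g>2k$ of its $2N$ in-neighbors in $O_s$. It therefore belongs to neither camp. This proves (R2). ∎

## VI. CONCLUSION

For ARC-P in hub-free networks, Theorems 2 and 3 give every asymptotic relation among fractional robustness and the three adversary thresholds. The necessary condition of [1] improves to $f/(1-f)$ for Byzantine agents and is optimal for the other two models. The three thresholds lie within a factor $3/2$ of each other. Exponentially large out-degrees remove both improvements.

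Three cases are not settled here. The first is undirected networks with hubs and $c\ge1/4$. The second is switching among undirected graphs. The third is digraphs of large minimum in-degree with $\rho$ bounded above $1/2$, which is tied to the digraph splitting problem of Alon and Stiebitz (see [14]).
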